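\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{lemma}{LEMMA}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Dir}{\mathcal S}
\newcommand{\Crit}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}

\title{Nonparametric Confidence Regions for Intrinsic Antimeans on Kendall Shape Spaces and Compact Alexandrov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{s:1}

Directions, axes and shapes of landmark configurations are the classical examples of object data. Their sample spaces are compact, and each carries a geodesic distance with curvature bounded below. They are not all manifolds: the shape spaces of Kendall (1984) \cite{Ke} have singular points once the configurations are three dimensional. We therefore work on a compact {\em Alexandrov space} $(\M,\rho)$ of finite dimension $d\ge1$, with curvature bounded below. This class contains all compact connected Riemannian manifolds and their quotients by compact groups of isometries.

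Following Fr\'echet (1948) \cite{Fr}, a random object $X$ with distribution $Q$ is summarized through the function
\begin{equation}
\F(p)=\int_\M\rho^2(p,x)\,Q(dx).
\end{equation}
Its minimizers are the {\em intrinsic means}, and its maximizers are the {\bf intrinsic antimeans}. Given i.i.d. objects $X_1,\dots,X_n$ from $Q$, with empirical distribution $\hat Q_n$, let $\F_n$ be the Fr\'echet function of $\hat Q_n$. A {\em sample antimean} $\hat\nu_n$ is any measurable maximizer of $\F_n$.

Antimeans were proposed by Patrangenaru, Guo and Yao (2016) \cite{PGY}. For the Veronese-Whitney (VW) chord distance on planar shapes, Wang and Patrangenaru (2018) \cite{WP} gave anticovariance matrices and pivotal confidence regions (see also Lee and Patrangenaru (2019) \cite{LP}). For the geodesic distance we know of no limit theorem beyond consistency.

Intrinsic means have an extensive limit theory (see Bhattacharya and Patrangenaru (2005) \cite{BP}, Eltzner and Huckemann (2019) \cite{EH}, Hotz et al. (2024) \cite{HLW}, and, for stratified spaces with curvature bounded above, Mattingly et al. (2023) \cite{MMT}). But means are repelled by cut loci and by singular shapes (see Le and Barden (2014) \cite{LB}, Huckemann (2012) \cite{Hu}), whereas antimeans are attracted to both. On a real projective space $\rho^2(\cdot,x)$ is strictly convex off the cut locus of $x$, so every sample antimean lies on the cut locus of an observation. For configurations in dimension four or more, we show that a unique antimean is always a singular shape.

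Our main result is that a chi-square pivot exists nevertheless. It is computed from distances alone:
\begin{equation}\label{eq:pivot}
T_n(p)=\sup_{q\in\M}\frac{\big(\sum_{i=1}^n\{\rho^2(q,X_i)-\rho^2(p,X_i)\}\big)_+^2}{\sum_{i=1}^n\{\rho^2(q,X_i)-\rho^2(p,X_i)\}^2},\qquad 0/0=0.
\end{equation}
Assume that the antimean $\nu$ is unique, and {\em nondegenerate} in the sense that no direction at $\nu$ is perpendicular to almost all the data (Definition \ref{d:nd}). Then $T_n(\nu)$ has a limit law dominated by $\chi^2_d$ (Theorem \ref{th:pivot}). No Hessian, growth condition or condition on the cut locus is needed, and $\nu$ may be a singular point.

The size of the resulting region is governed by
\begin{equation}\label{eq:omega}
\omega(\varepsilon)=\max\{\rho(\nu,p):\ \F(\nu)-\F(p)\le\varepsilon\rho(\nu,p)\}.
\end{equation}
For every $Q$, the region and the sample antimean lie within $\omega(C/\sqrt n)$ of $\nu$ with high probability. For a unique nondegenerate antimean, no region valid for all distributions improves on this, up to constant factors in the radius and in $n$. On planar shapes the rate can be any power of $n$ faster than $n^{-1/2}$, and the region can reduce to the single point $\nu$.

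We also prove a central limit theorem that needs no smoothness of $\M$ or $\F$ (Theorem \ref{th:clt}). It holds for almost every choice of weights in any sufficiently rich countable mixture. The limit is normal, possibly with singular covariance, and the bootstrap is consistent.

Several ideas are borrowed. Miyazaki (2026) \cite{Mi} builds confidence sets for Fr\'echet mean sets by comparing a candidate with all its competitors, and obtains their rates under empirical process and margin conditions. Niemiro (1992) \cite{Ni} exploited the sign of the Taylor remainder of a convex loss. Moduli like \eqref{eq:omega} appear in Donoho and Liu (1991) \cite{DL} and Chatterjee et al. (2016) \cite{CDLZ}, and two-point lower bounds for Fr\'echet means in Hundrieser et al. (2024) \cite{HEH}. Limit laws defined by cones go back to Chernoff (1954) \cite{Ch}. Generic regularity under linear perturbations is a familiar principle in optimization (see Bolte et al. (2011) \cite{BDL}).

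Section \ref{s:2} describes antimeans of shapes and the local geometry at an antimean. Section \ref{s:3} contains the rates, the central limit theorem and the confidence regions. It ends with the easier case of means.

\section{Intrinsic antimeans on $\Sigma_m^k$}\label{s:2}

The shape of $k>m$ landmarks in $\R^m$ is the $SO(m)$-orbit $[x]$ of an $m\times(k-1)$ matrix $x$ with Frobenius norm $\|x\|=1$. These orbits form the space $\Sigma_m^k$. If $s_1\ge\dots\ge s_m$ are the singular values of $xy^T$, then
\begin{equation}\label{eq:dist}
\cos\rho([x],[y])=s_1+\dots+s_{m-1}\pm s_m,
\end{equation}
with the sign of $\det xy^T$. Matrices of rank one represent {\em collinear} shapes, which are singular points when $m\ge3$ (see Kendall et al. (1999) \cite{KBCL}).

\begin{theorem}\label{th:collinear}
If $m\ge4$, every distribution on $\Sigma_m^k$ has a collinear intrinsic antimean.
\end{theorem}

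{\bf Proof.} Since $m-1\ge3$, the products $s_1s_2,s_2s_3,\dots,s_{m-1}s_1$ involve distinct pairs, so $\sum_{i<j<m}s_is_j\ge s_m\sum_{i<m}s_i$. Squaring \eqref{eq:dist} gives $\cos\rho([x],[y])\ge\|xy^T\|$.

Write $y^Ty=\sum_aw_av_av_a^T$ with unit vectors $v_a$, weights $w_a>0$ and $\sum_a w_a=1$. The collinear shape of $y_a=(1,0,\dots,0)^Tv_a^T$ satisfies $\cos\rho([x],[y_a])=\|xv_a\|$, and $\|xy^T\|^2=\sum_aw_a\|xv_a\|^2$. The function $t\mapsto\arccos^2\sqrt t$ is decreasing and convex on $[0,1]$, being a power series in $1-t$ with nonnegative coefficients. Hence $\F([y])\le\sum_aw_a\F([y_a])$. If $[y]$ is an antimean, so is each $[y_a]$. \qed

\subsection{An example on $\mathbb CP^{k-2}$}\label{sc:ex}

For planar shapes, $\Sigma_2^k=\mathbb CP^{k-2}$ and $\rho([z],[w])=\arccos|z^*w|$ for unit vectors $z,w$. We have
\begin{equation}\label{eq:kink}
\arccos^2|\zeta|=-\pi|\zeta|+b(\zeta),\qquad \zeta\in\mathbb C,\ |\zeta|\le1,
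\end{equation}
where $b$ is of class $C^2$. Let $X=[(R,\sqrt{1-R^2}\,Y)]$, with $Y$ uniform on the unit sphere of $\mathbb C^{k-2}$ and independent of $R\in[0,a_0]$. Put $\nu=[(1,0,\dots,0)]$.

\begin{proposition}\label{p:ex}
If $a_0$ is small enough, depending on $k$, then $\nu$ is the unique intrinsic antimean. If $P(R\le s)\asymp s^\alpha$ as $s\to0$, with $0<\alpha<1$, then $\omega(\varepsilon)\asymp\varepsilon^{1/\alpha}$. If $P(R=0)>0$, then $\omega(\varepsilon)=0$ for small $\varepsilon$.
\end{proposition}

{\bf Proof.} By symmetry $\F(p)$ depends only on $r=\rho(\nu,p)$. Put $a=R\cos r$ and $s=\sqrt{1-R^2}\sin r$. By \eqref{eq:kink} and $EY_1=0$,
$$\F(\nu)-\F(p)=\pi E(|a+sY_1|-a)+O(r^2),$$
uniformly in the law of $R$. As $Y_1$ is bounded, nonzero and rotationally symmetric, the conditional expectation given $R$ is of exact order $\min(s,s^2/a)$. If $r_0$ and $a_0$ are small, this absorbs the error for $r\le r_0$, and
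$$\F(\nu)-\F(p)\asymp E\min(r,r^2/R).$$
For $r\ge r_0$ the difference is bounded below by a positive constant when $R=0$, hence also when $a_0$ is small. The last expectation is of order $r^{1+\alpha}$ in the first case and $r$ in the second. \qed

\medskip
By Theorem \ref{th:rate} below, $\hat\nu_n$ converges at the rate $n^{-1/(2\alpha)}$ in the first case. In the second it equals $\nu$ outside an event of exponentially small probability. For small $a_0$ the same $\nu$ is the VW antimean, whose sample version has an error of order $n^{-1/2}$ unless $R=0$ a.s. Related effects are known for $L_1$ methods (see Knight (1998) \cite{Kn}, Tsakiris and Vidal (2018) \cite{TV}).

\subsection{The Fr\'echet function near an antimean}

We return to a general $\M$. Geodesics are always minimizing, and $L=2\,\mathrm{diam}\,\M$ is a Lipschitz constant of every $\rho^2(\cdot,x)$. The letters $c,C$ denote positive constants that may change from line to line. We use the following standard facts (see Burago et al. (1992) \cite{BGP}, Petrunin (2007) \cite{Pe}, Alexander et al. (2024) \cite{AKP}). Their constants depend only on $\M$.

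\begin{itemize}
\item[(G1)] For some $\Lambda>0$, the function $\rho^2(\gamma(t),x)-\Lambda t^2$ is concave for every $x$ and every unit speed geodesic $\gamma$.
\item[(G2)] The space of directions $\Dir$ at a point $\nu$ is compact, and directions of geodesics are dense in it. The tangent cone $\T$ is the Euclidean cone over $\Dir$. It is a $d$-dimensional Alexandrov space of nonnegative curvature. It splits as $\R^l\times\T'$, where the cone $\T'$ contains no line.
\item[(G3)] In $\M$ and in $\T$, a ball of radius $r$ is covered by $(Cr/s)^d$ balls of radius $s\le r$.
\item[(G4)] Geodesics do not branch. Two unit speed geodesics leaving $\nu$ at an angle $\alpha$ are within $C\alpha t$ of each other at time $t$.
\item[(G5)] For $u\in\T$ put $h_u(x)=2\rho(\nu,x)|u|\max_\eta\cos\angle(u,\eta)$, where $\eta$ runs over the directions of the geodesics from $\nu$ to $x$. Along a geodesic leaving $\nu$ in the direction $\xi$, the initial derivative of $\rho^2(\cdot,x)$ is $-h_\xi(x)$. The function $u\mapsto h_u(x)$ is positively homogeneous, $L$-Lipschitz and convex along geodesics of $\T$.
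\end{itemize}

We write $Qg=\int g\,dQ$, and $\|g\|$ for the norm in $L^2(Q)$. Fix an antimean $\nu$. For each $p\ne\nu$ choose measurably a geodesic from $\nu$ to $p$, with length $r_p$ and direction $\xi_p$, and put $\log p=r_p\xi_p$. Let $\log\nu$ be the vertex of $\T$. Define
$$\ell_p=\rho^2(\nu,\cdot)-\rho^2(p,\cdot),\qquad f(p)=Q\ell_p\ge0,\qquad f_n(p)=\hat Q_n\ell_p,\qquad\bar h(u)=Qh_u,$$
and define the remainder $e_p$ by
\begin{equation}\label{eq:dec}
\ell_p/r_p=h_{\xi_p}+e_p-\Lambda r_p.
\end{equation}

\begin{lemma}\label{l:basic}
(a) $0\le e_p\le C$. For each $x$, $e_p(x)\to0$ as $p\to\nu$, uniformly in the choice of geodesics.

(b) $\bar h\ge0$ on $\T$, and
\begin{equation}\label{eq:self}
\bar h(\xi_p)+Qe_p=f(p)/r_p+\Lambda r_p.
\end{equation}

(c) If $x$ is an interior point of a geodesic from $\nu$ with direction $\eta$, then every $h_u$ is continuous at $x$, and $h_u(x)=2\rho(\nu,x)|u|\cos\angle(u,\eta)$.
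\end{lemma}

{\bf Proof.} (a) The lower bound follows from (G1) and (G5), and the upper bound from Lipschitz continuity. Take finitely many geodesics $\gamma_j$ whose directions form an $\varepsilon$-net of $\Dir$. By (G4), each $p$ near $\nu$ is within $C\varepsilon r_p$ of $\gamma_j(r_p)$, for a $\gamma_j$ whose direction is within $\varepsilon$ of $\xi_p$. Applying (G5) to the $\gamma_j$ gives $\limsup_{p\to\nu}e_p(x)\le C\varepsilon$.

(b) Differentiating $f\ge0$ along geodesics from $\nu$ gives $\bar h\ge0$ on a dense set of directions, hence everywhere. Now integrate \eqref{eq:dec}.

(c) By (G4) there is only one geodesic $\gamma$ from $\nu$ to $x$. Let $\gamma_i$ be geodesics from $\nu$ to points $y_i\to x$, with directions $\eta_i$. Then $\gamma_i\to\gamma$. By (a), $\ell_{\gamma_i(t)}(x)/t=2\rho(\nu,x)\cos\angle(\eta_i,\eta)+o(1)$ as $t\to0$, uniformly in $i$. For fixed $t$ the left side tends to $2\rho(\nu,x)-t$. Hence $\eta_i\to\eta$. \qed

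\medskip
Both terms on the left of \eqref{eq:self} are nonnegative. So the remainder is small at every nearby point that can compete with $\nu$, however much mass lies near the cut locus. This identity takes the place of a smoothness assumption.

\begin{definition}\label{d:nd}
The antimean $\nu$ is nondegenerate if $\sigma(Q):=\min_{\xi\in\Dir}\|h_\xi\|>0$, that is, if no $h_\xi$ vanishes $Q$-almost everywhere.
\end{definition}

By Lemma \ref{l:basic}(c) this holds whenever $Q$ has full support. On a Riemannian manifold it also holds when $Q$ has a nonzero absolutely continuous component, because the zero set of $h_\xi$ has volume zero.

The functions $h_u$ may span an infinite dimensional space. The next lemma shows that those which matter span at most $d$ dimensions. Put
$$\Crit=\{u\in\T:\bar h(u)=0\},\qquad K=\{h_u:u\in\Crit\}\subset L^2(Q),\qquad V=\mathrm{span}\,K.$$

\begin{lemma}\label{l:flat}
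(a) $\Crit$ contains every geodesic joining two of its points, and $u\mapsto h_u\in L^2(Q)$ is affine along these geodesics. The set $K$ is a convex cone, and $\dim V\le d$.

(b) For every $\tau>0$ there are $\eta,C_\tau>0$, depending only on $\tau$ and $\M$, with the following property. The set $\{h_\xi:\xi\in\Dir,\ \bar h(\xi)\le\eta\}$ lies within distance $\tau$ of a subspace of $L^2(Q)$ of dimension at most $d$, which has an orthonormal basis of functions bounded by $C_\tau$.
\end{lemma}

{\bf Proof.} For $0\le\eta\le1$ let $U=\{u:|u|\le1,\ \bar h(u)\le\eta\}$ and $H_\eta=\{h_u:u\in U\}$. Both $|u|$ and $\bar h$ are convex, so $U$ contains every geodesic $(u_\lambda)_{0\le\lambda\le1}$ with ends in $U$. The function
$$(1-\lambda)h_{u_0}+\lambda h_{u_1}-h_{u_\lambda}$$
takes values in $[0,2L]$. Its mean is at most $\eta$, because $\bar h(u_\lambda)\ge0$. Its norm is therefore at most $\sqrt{2L\eta}$. With $\eta=0$ and homogeneity, this proves (a) except for the dimension bound.

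Let $\eta>0$. By induction, every convex combination of $d+2$ elements of $H_\eta$ is within $(d+1)\sqrt{2L\eta}$ of $H_\eta$. By (G3), a simplex with $d+2$ vertices in $H_\eta$ is then covered by $C\eta^{-d/2}$ balls of radius $C\sqrt\eta$. Its $(d+1)$-dimensional volume is thus at most $C\sqrt\eta$. Since $0\in H_0\subset H_\eta$ for all $\eta$, it follows that $\dim V\le d$.

For (b), choose elements of $H_\eta$ one after another for as long as possible, each at distance more than $\tau$ from the span of the preceding ones. Together with $0$, any $d+1$ such elements would form a simplex of volume at least $\tau^{d+1}/(d+1)!$. So for small $\eta$ the process stops after at most $d$ steps. The Gram-Schmidt procedure gives the basis. \qed

\section{Intrinsic anticovariance matrices and pivotal confidence regions}\label{s:3}

Put $\delta=n^{-1/2}$ and $\G_n=\sqrt n(\hat Q_n-Q)$. We use two standard inequalities. Consider a class of functions bounded by $b\ge1$ which, for each $\varepsilon\in(0,1)$, is covered by $(b/\varepsilon)^{2d}$ balls of radius $\varepsilon$ in the supremum norm. Suppose that $Qg^2\le v$ on the class, with $v\ge\delta^2$. Then $\Delta=\sup_g|\G_ng|$ satisfies
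\begin{equation}\label{eq:max}
E\Delta\le Cv^{1/4},\qquad P(\Delta\ge2E\Delta+y)\le\exp\Big(-\frac{cy^2}{v+\delta y}\Big)\quad(y>0),
\end{equation}
with constants depending only on $b$ and $d$. The first bound follows from Lemma 3.4.2 of van der Vaart and Wellner (1996) \cite{VW}, and the second from Bousquet (2002) \cite{Bo}. In particular, by (G3) and (G5), for $\varepsilon\ge\delta$,
\begin{equation}\label{eq:equi}
E\sup_{\xi\in\Dir}|\G_nh_\xi|\le C,\qquad E\sup_{\angle(\xi,\xi')\le\varepsilon}|\G_n(h_\xi-h_{\xi'})|\le C\sqrt\varepsilon.
\end{equation}
We also need
$$\Delta(a,s)=\sup\{|\G_ne_p|:\ a/2\le r_p\le a,\ f(p)\le sr_p\}.$$
On this shell $p\mapsto\ell_p/r_p$ is $(C/a)$-Lipschitz, so the covering condition holds by (G3) and \eqref{eq:dec}. By Lemma \ref{l:basic}, $Qe_p^2\le C(a+s)$ there. Hence \eqref{eq:max} applies to $\Delta(a,s)$ with $v=C(a+s)$ whenever $a+s\ge\delta^2$. All these constants depend only on $\M$. Empty suprema are taken to be zero.

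\subsection{Rates of convergence of intrinsic sample antimeans}

\begin{theorem}\label{th:rate}
There is $A=A(\M)\ge1$ such that, for every $Q$, every antimean $\nu$ of $Q$, every $n$ and every $t\ge1$, the following hold with probability at least $1-e^{-t^2}$:

(a) $f_n(p)\ge-At\delta r_p$ for all $p\in\M$;

(b) every $p$ with $f_n(p)\le t\delta r_p$ satisfies $r_p\le\omega(At\delta)$. In particular $\rho(\hat\nu_n,\nu)\le\omega(At/\sqrt n)$.
\end{theorem}

{\bf Proof.} Take $A\ge2+2\Lambda$ large. Both claims are trivial if $At\delta\ge L$, so assume $At\delta<L$. Fix $a_*\in(0,\delta]$. Let $a$ run over $a_*$ and the numbers $2^j\delta\le L$, $j\ge1$. Let $s$ run over the numbers $2^iAt\delta\le2L$, $i\ge0$. Consider the event
$$\sup_\xi|\G_nh_\xi|\le At/8,\qquad\Delta(a,s)\le\sqrt n\,s/8\ \text{ for all }a,s.$$
For large $A$, \eqref{eq:max} shows that the first condition fails with probability at most $\exp(-cA^2t^2)$. The condition for $(a,s)$ fails with probability at most $\exp\{-cns^2/(a+s)\}$. At most $2+\log_2(s/\delta)$ values of $a$ are below $s$, and the terms with $a>s$ decrease at least geometrically as $a$ decreases. The sum over $a$ is therefore at most $C\exp(-cns^2)$. Since $ns^2=4^iA^2t^2$, our event has probability at least $1-e^{-t^2}$ when $A$ is large.

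On this event let $r_p\ge\delta$ or $r_p=a_*$. The least $s$ with $f(p)\le sr_p$ is at most $At\delta+2f(p)/r_p$. Hence, by \eqref{eq:dec},
\begin{equation}\label{eq:lower}
f_n(p)/r_p\ge\tfrac34f(p)/r_p-\tfrac14At\delta.
\end{equation}
This gives (a) for $r_p\ge\delta$. For $r_p<\delta$ we use $e_p\ge0$ and $\bar h\ge0$, which give $f_n(p)/r_p\ge\delta\G_nh_{\xi_p}-\Lambda\delta\ge-At\delta$.

If $r_p\ge\delta$ or $r_p=a_*$, and $f_n(p)\le(t+\Lambda)\delta r_p$, then \eqref{eq:lower} gives $f(p)\le At\delta r_p$, so $r_p\le\omega(At\delta)$. This proves (b) when $\omega(At\delta)\ge\delta$.

Otherwise choose $a_*>\omega(At\delta)$. Suppose that $a_*\le r_p<\delta$ and $f_n(p)\le t\delta r_p$. By (G1), the point $p'$ at distance $a_*$ from $\nu$ on a geodesic to $p$ satisfies
$$f_n(p')/a_*\le f_n(p)/r_p+\Lambda r_p\le(t+\Lambda)\delta,$$
which we have just excluded. So, with probability at least $1-e^{-t^2}$, (a) holds and every $p$ in (b) has $r_p<a_*$. Let $a_*$ decrease to $\omega(At\delta)$. \qed

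\medskip
The theorem yields a finite sample confidence region,
$$\{p:\ \F_n(q)\le\F_n(p)+At\,\rho(p,q)/\sqrt n\ \text{ for all }q\}.$$
For every $Q$, it contains any given antimean $\nu$ with probability at least $1-e^{-t^2}$. With at least the same probability it lies within $\omega(A^2t/\sqrt n)$ of $\nu$. This size is optimal in the following sense.

\begin{proposition}\label{p:lower}
Let $Q$ have a unique nondegenerate antimean. There is $c=c(Q)>0$ with the following property. Let $\mathcal R_n$ be regions which, under every distribution, contain each of its antimeans with probability at least $1-\beta$. Then, for $0<a\le1$ and all large $n$,
$$P_Q\{\mathrm{diam}\,\mathcal R_n\ge c\,\omega(ca/\sqrt n)\}\ge1-2\beta-a.$$
\end{proposition}

{\bf Proof.} Put $\sigma=\sigma(Q)$ and $c=\frac\sigma4\min(1,1/L)$. We may assume $\omega(ca\delta)>0$. Take $p$ with $r_p=\omega(ca\delta)$ and $f(p)\le ca\delta r_p$. By uniqueness $r_p\to0$. By \eqref{eq:dec} and \eqref{eq:self}, the standard deviation $s_p$ of $\ell_p$ is at least $\sigma r_p/2$ for large $n$. So $g=(f(p)-\ell_p)/s_p$ is bounded uniformly in $n$, and $dQ'=(1+a\delta g)\,dQ$ is a distribution for large $n$.

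We have $Q'\ell_p=f(p)-a\delta s_p\le-a\delta\sigma r_p/4$, whereas $Q'\ell_q\ge-a\delta Lr_q$ for all $q$. An antimean $\nu'$ of $Q'$ minimizes $q\mapsto Q'\ell_q$, so $\rho(\nu,\nu')\ge cr_p$. The chi-square divergence between the two laws of the sample is at most $e^{a^2}-1$, so their total variation distance is at most $a$. Under $Q$, the region therefore contains both $\nu$ and $\nu'$ with probability at least $1-2\beta-a$. \qed

\subsection{Central Limit Theorem for intrinsic sample antimeans}

Let $\hat Q_n^*$ be the empirical distribution of a bootstrap resample of size $n$, let $\hat\nu_n^*$ be an antimean of it, and put $\G_n^*=\sqrt n(\hat Q_n^*-\hat Q_n)$.

\begin{lemma}\label{l:local}
Suppose $f(p)\ge cr_p^2$ on $\M$, and let $B_b=\{p:r_p\le b\delta,\ f(p)\le b\delta^2\}$. Then $\lim_{b\to\infty}\liminf_nP(\hat\nu_n\in B_b)=1$. For each $b$, uniformly on $B_b$,
\begin{equation}\label{eq:local}
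nf_n(p)=nf(p)+\G_nh_{\sqrt n\log p}+o_P(1).
\end{equation}
The same holds for $\hat\nu_n^*$ and $\hat Q_n^*\ell_p$, with $\G_n+\G_n^*$ in place of $\G_n$.
\end{lemma}

{\bf Proof.} By \eqref{eq:max}, $E\sup_{r_p\le a}|\G_n\ell_p|\le Ca$. If $a/2<\rho(\nu,\hat\nu_n)\le a$, then
$$ca^2/4\le f(\hat\nu_n)\le\delta\sup_{r_p\le a}|\G_n\ell_p|,$$
an event of probability at most $C\delta/a$. Summing over dyadic $a$ gives $\rho(\nu,\hat\nu_n)=O_P(\delta)$, and then $f(\hat\nu_n)=O_P(\delta^2)$.

The error in \eqref{eq:local} is $\G_n(\sqrt n\,r_pe_p)$. On $B_b$ the functions $\sqrt n\,r_pe_p$ are nonnegative and bounded, satisfy the covering condition, and have mean $O(\delta)$ by \eqref{eq:self}. So \eqref{eq:max} proves \eqref{eq:local}. Their means under $\hat Q_n$ then tend uniformly to zero in probability. For the bootstrap, apply \eqref{eq:max} also to $\G_n^*$, conditionally on the sample. \qed

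\medskip
Let $P_1,P_2,\dots$ be distributions on $\M$ whose weak closure contains all point masses. Let $W_1,W_2,\dots$ be independent positive random variables with Lebesgue densities and an almost surely finite sum. Put
\begin{equation}\label{eq:mix}
Q=\sum_iW_iP_i\Big/\sum_iW_i.
\end{equation}
The $P_i$ may be discrete or continuous. Since $P_1$ is arbitrary and may carry nearly all the weight, such mixtures approximate any distribution in total variation.

\begin{theorem}\label{th:clt}
For almost every $(W_i)$, the distribution \eqref{eq:mix} has a unique nondegenerate antimean $\nu$, and there is a bounded function $g$ from $\M$ to the Euclidean factor $\R^l$ of $\T$, with $Qg=0$, such that, in the metric of $\T$,
$$\sqrt n\log\hat\nu_n=\G_ng+o_P(1),\qquad\sqrt n\log\hat\nu_n^*=\G_ng+\G_n^*g+o_P(1).$$
Thus $\sqrt n\log\hat\nu_n$ converges in law to $N_l(0,\alpha\Sigma)$, where the intrinsic anticovariance matrix $\alpha\Sigma=Q(gg^T)$ may be singular. The bootstrap law of the difference of the Euclidean components of $\sqrt n\log\hat\nu_n^*$ and $\sqrt n\log\hat\nu_n$ converges in probability to the same limit.
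\end{theorem}

{\bf Proof.} {\em Step 1: the exceptional set.} Let $F_i$ be the Fr\'echet function of $P_i$. For each $N$, with the remaining weights fixed, $\max_p\sum_iW_iF_i(p)$ is a finite convex function of $(W_1,\dots,W_N)\in\R^N$. By Alexandrov's theorem, such a function has a second order Taylor expansion at almost every point (see Evans and Gariepy (1992) \cite{EG}, Section 6.4). By Fubini's theorem, almost every $(W_i)$ is such a point for all $N$. Fix one.

Every antimean $p$ gives a subgradient $(F_i(p))_{i\le N}$. So any two antimeans have the same values of all the $F_i$, hence the same distance to every point, and they coincide. Put $\psi(p)=(F_i(p)-F_i(\nu))_{i\le N}$. For some symmetric matrix $D$, as $\theta\to0$ in $\R^N$,
\begin{equation}\label{eq:value}
v(\theta):=\max_p\{\theta\cdot\psi(p)-f(p)\}=\tfrac12\theta^TD\theta+o(|\theta|^2).
\end{equation}

{\em Step 2: the choice of $N$.} Suppose that $P_ih_u=P_ih_{u'}$ for all $i$. By Lemma \ref{l:basic}(c), $|u|\cos\angle(u,\eta)=|u'|\cos\angle(u',\eta)$ for a dense set of directions $\eta$, so $u=u'$. Thus the functions $u\mapsto P_ih_u$ separate the points of $\T$. Each $P_i$ has a bounded density with respect to $Q$, so $\nu$ is nondegenerate.

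Since $V=K-K$, no nonzero element of $V$ is annihilated by all the $P_i$. Using $\dim V\le d$ and the compactness of $\Dir$, choose $N$ so that $P_1,\dots,P_N$ span the dual of $V$ and
$$J(u):=-(P_ih_u)_{i\le N}\quad\text{satisfies}\quad|J(u)|\ge c|u|\ \text{ on }\T.$$
On $\Crit$ the map $J$ is injective, proper and affine along geodesics. Expanding $h_u$ in a basis of $V$ gives a bounded function $\vartheta:\M\to\R^N$, with $Q\vartheta=0$, such that
\begin{equation}\label{eq:theta}
-h_u(x)=\vartheta(x)\cdot J(u)\quad\text{for all }u\in\Crit,\text{ for }Q\text{-almost all }x.
\end{equation}

By Lemma \ref{l:basic}(a), $\psi(p)=J(\log p)+o(r_p)$. Taking for $\theta$ in \eqref{eq:value} a small fixed multiple of $\psi(p)$ gives $f(p)\ge cr_p^2$ near $\nu$. By uniqueness and compactness this holds on $\M$, so Lemma \ref{l:local} applies.

{\em Step 3: the sampling error acts as a change of $N$ weights.} Put $\theta_n=\G_n\vartheta$. For $p\in B_b$ the point $u=\sqrt n\log p$ is bounded, and $\bar h(u)=O(\delta)$ by \eqref{eq:self}. So its distance to $\Crit$ tends uniformly to zero. By \eqref{eq:equi}, \eqref{eq:local} and \eqref{eq:theta}, uniformly on $B_b$,
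$$-f_n(p)=\delta\theta_n\cdot\psi(p)-f(p)+o_P(\delta^2).$$
A maximizer of $\delta\theta_n\cdot\psi-f$ satisfies $cr_p^2\le f(p)\le C\delta|\theta_n|r_p$. Like $\hat\nu_n$, it lies in $B_b$ with probability close to one when $b$ is large. Consequently
$$\delta\theta_n\cdot\psi(\hat\nu_n)-f(\hat\nu_n)\ge v(\delta\theta_n)-o_P(\delta^2).$$
For fixed $y\in\R^N$ we deduce $v(\delta\theta_n+\delta y)\ge v(\delta\theta_n)+\delta y\cdot\psi(\hat\nu_n)-o_P(\delta^2)$. By \eqref{eq:value},
$$y\cdot\{\sqrt n\,\psi(\hat\nu_n)-D\theta_n\}\le\tfrac12y^TDy+o_P(1).$$
Take for $y$ small positive and negative multiples of the coordinate vectors. With $u_n=\sqrt n\log\hat\nu_n$ this gives
\begin{equation}\label{eq:Jun}
J(u_n)=\G_n(D\vartheta)+o_P(1),\qquad\mathrm{dist}(u_n,\Crit)=o_P(1).
\end{equation}

{\em Step 4: the limit is Euclidean.} Let $V_0$ be the smallest linear subspace containing $D\vartheta(X)$ almost surely. It is the support of the normal limit in \eqref{eq:Jun}, so it lies in the closed set $J(\Crit)$. Put $\Crit_0=\Crit\cap J^{-1}(V_0)$, a convex cone.

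For nonzero $u\in\Crit_0$ there is $u'\in\Crit_0$ with $J(u')=-J(u)$. The midpoint of a geodesic from $u$ to $u'$ is mapped to $0$, so it is the vertex. The rays through $u$ and $u'$ therefore form a line, and (G2) gives $u\in\R^l$ and $u'=-u$. Hence $\Crit_0$ is a linear subspace of $\R^l$, and $J:\Crit_0\to V_0$ is a linear isomorphism.

Put $g=J^{-1}(D\vartheta)$, with value zero on the null set where $D\vartheta\notin V_0$. The inverse of $J|_\Crit$ is continuous, so \eqref{eq:Jun} is the first expansion of the theorem. Step 3 with $\G_n+\G_n^*$ gives the second. The remaining claims follow from the ordinary and bootstrap central limit theorems for the bounded vector $g(X)$. \qed

\subsection{Intrinsic anticovariance in $\mathbb CP^{k-2}$}

For planar shapes there is an explicit sufficient condition. Regard $\T$ as $\R^{2k-4}$. Write $\log X=\varrho\eta$, with $\varrho=\rho(\nu,X)$ and $|\eta|=1$, and let $\eta'$ be the real vector corresponding to $i\eta$.

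\begin{proposition}
Suppose that $Q$ has a unique antimean $\nu$ on $\mathbb CP^{k-2}$, that $E\tan\varrho<\infty$, and that
$$H=2E\{\varrho\tan\varrho\ \eta'\eta'^T-(1-\varrho\cot\varrho)\,\eta\eta^T-\varrho\cot\varrho\ I\}$$
is positive definite. Then the expansions of Theorem \ref{th:clt} hold with $g=-2H^{-1}\log$, and $\alpha\Sigma=4H^{-1}E(\varrho^2\eta\eta^T)H^{-1}$.
\end{proposition}

{\bf Proof.} For $\varrho<\pi/2$, the Hessian of $\rho^2(\cdot,X)$ at $\nu$ has the eigenvalue $2$ along $\eta$, the eigenvalue $4\varrho\cot2\varrho$ along $\eta'$, and $2\varrho\cot\varrho$ on their orthogonal complement. Its expectation is $-H$. By \eqref{eq:kink}, the first order Taylor remainder of $\rho^2(\exp_\nu u,X)$ is at most $C|u|^2/\cos\varrho$ in absolute value. Dominated convergence gives $f(\exp_\nu u)=\frac12u^THu+o(|u|^2)$.

Lemma \ref{l:local} now shows that $\sqrt n\log\hat\nu_n$ is tight and that, uniformly on bounded sets,
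$$nf_n(\exp_\nu\delta u)=\tfrac12u^THu+2u\cdot\G_n\log+o_P(1).$$
Minimizing over $u$ gives the first expansion. The bootstrap expansion follows in the same way. \qed

\subsection{Pivotal confidence regions}

The next theorem has no exceptional set of distributions, and it holds whatever the rate of convergence of $\hat\nu_n$. For a nondegenerate antimean the cone $K$ is closed. Let $\Pi_K$ be the metric projection of $V$ onto $K$.

\begin{theorem}\label{th:pivot}
(a) If $Q$ has a unique nondegenerate antimean $\nu$, then $T_n(\nu)$ converges in law to $\|\Pi_KZ\|^2$, where $Z$ is standard normal on $V$ and $\dim V\le d$. If moreover $\T=\R^d$ and $Q$-almost every point is joined to $\nu$ by only one geodesic, the limit is $\chi^2_d$.

(b) Let $\mathcal Q$ be a family of distributions with unique antimeans $\nu_Q$, such that $\inf_{\mathcal Q}\sigma(Q)>0$ and $\sup_{\mathcal Q}\omega_Q(\varepsilon)\to0$ as $\varepsilon\to0$. Then, for every $x>0$,
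$$\limsup_{n\to\infty}\ \sup_{Q\in\mathcal Q}P_Q\{T_n(\nu_Q)>x\}\le P(\chi^2_d>x).$$
\end{theorem}

{\bf Proof.} A single distribution as in (a) is a family as in (b). In Steps 1 to 3 we let $Q\in\mathcal Q$ depend on $n$. By \eqref{eq:pivot},
$$T_n(\nu)^{1/2}=\sup_{p:\,f_n(p)<0}\frac{-\sqrt n\,f_n(p)/r_p}{\{\hat Q_n(\ell_p/r_p)^2\}^{1/2}}.$$

{\em Step 1: the denominator.} By Theorem \ref{th:rate} there are numbers $a_n\to0$ such that, with probability tending to one, every $p$ with $f_n(p)<0$ has $r_p\le a_n$. For these $p$, \eqref{eq:dec} gives
$$\bar h(\xi_p)+\hat Q_ne_p\le\Lambda a_n+\delta\sup_\xi|\G_nh_\xi|=o_P(1).$$
Both terms on the left are nonnegative, so $\bar h(\xi_p)$ and $\hat Q_ne_p^2$ are uniformly $o_P(1)$. Applying \eqref{eq:max} to the functions $h_\xi^2$, we obtain $\hat Q_n(\ell_p/r_p)^2=\|h_{\xi_p}\|^2+o_P(1)$, uniformly over these $p$.

{\em Step 2: the numerator.} We have $-\sqrt n\,f_n(p)/r_p=-\G_nh_{\xi_p}-Y_n(p)$, where
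$$Y_n(p)=\sqrt n\,f(p)/r_p+\G_ne_p=\sqrt n\,\{\bar h(\xi_p)+\hat Q_ne_p-\Lambda r_p\}.$$
We claim that $Y_n(p)\ge-o_P(1)$ uniformly for $0<r_p\le a_n$. Fix $\varepsilon\in(0,1)$. If $r_p\le\varepsilon\delta$, the second expression is at least $-\Lambda\varepsilon$.

For the other points let $a=2^j\varepsilon\delta\le2a_n$, $j\ge1$, and $s=2^i\varepsilon\delta$, $i\ge0$. By \eqref{eq:max} and Markov's inequality, for large $n$,
$$\sum_{i,j}P\{\Delta(a,s)>\sqrt n\,s/2\}\le\frac C\varepsilon\sum_{i\ge0}2^{-i}\big\{(i+1)(2^i\delta)^{1/4}+a_n^{1/4}\big\}\longrightarrow0.$$
Outside these events, take the least $s$ with $f(p)\le sr_p$. If $i=0$, then $Y_n(p)\ge-\varepsilon/2$. If $i>0$, then $f(p)/r_p>s/2$ and $Y_n(p)\ge0$. This proves the claim. With Step 1 we obtain, for each $\eta>0$,
\begin{equation}\label{eq:upper}
T_n(\nu)^{1/2}\le\sup_{\xi:\,\bar h(\xi)\le\eta}\frac{(-\G_nh_\xi)_+}{\|h_\xi\|}+o_P(1).
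\end{equation}

{\em Step 3: proof of (b).} Given $\tau$, take $\eta$ and the subspace of Lemma \ref{l:flat}(b). Let $\Pi$ be the orthogonal projection onto it, let $(\phi_j)$ be its bounded orthonormal basis, and put $Z_n=(\G_n\phi_j)_j$. Then
$$|\G_n\Pi h|\le|Z_n|\,\|h\|\ \text{ for all }h\in L^2(Q),\qquad E|Z_n|^2\le d.$$
Take an $\varepsilon$-net of $\{\xi:\bar h(\xi)\le\eta\}$ with at most $C\varepsilon^{-d}$ points. At each of them $E|\G_n(h_\xi-\Pi h_\xi)|\le\tau$. By \eqref{eq:equi}, for large $n$,
$$E\sup_{\xi:\,\bar h(\xi)\le\eta}|\G_n(h_\xi-\Pi h_\xi)|\le C(\varepsilon^{-d}\tau+\sqrt\varepsilon).$$
Given $\lambda>0$, choose $\varepsilon$ and then $\tau$ so small that \eqref{eq:upper} yields
$$P\{T_n(\nu)^{1/2}>|Z_n|+\lambda\}\le\lambda+o(1).$$
The vector $Z_n$ is a normalized sum of i.i.d. uniformly bounded centered vectors, of dimension at most $d$ and covariance at most $I$. Every subsequential limit of $|Z_n|^2$ is therefore stochastically at most $\chi^2_d$. Letting $\lambda\to0$ proves (b).

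{\em Step 4: proof of (a).} Fix $Q$. As $\eta\downarrow0$, the compact sets in \eqref{eq:upper} decrease to $\Crit\cap\Dir$. By \eqref{eq:equi}, the bound \eqref{eq:upper} therefore holds with $\eta=0$.

Conversely, let $p\to\nu$ along geodesics and use the density of their directions. This gives $T_n(\nu)\ge n(-\hat Q_nh_\xi)_+^2/\hat Q_nh_\xi^2$ for every $\xi\in\Dir$. On $\Crit$ we have $\sqrt n\,\hat Q_nh_\xi=\G_nh_\xi$. Hence
$$T_n(\nu)^{1/2}=\sup_{h\in K,\ \|h\|=1}(-\G_nh)_+ +o_P(1).$$
The elements of $V$ have mean zero. So the vector representing the functional $-\G_n$ on $V$ converges in law to $Z$, and the supremum converges in law to $\|\Pi_KZ\|$.

Under the additional assumptions, $u\mapsto h_u\in L^2(Q)$ is linear and injective on $\R^d$. Then $\bar h$ is linear and nonnegative, so it vanishes, and $K=V$ has dimension $d$. \qed

\begin{corollary}
Let $Q$ have a unique nondegenerate antimean $\nu$, let $\chi^2_{d,\beta}$ be the upper $\beta$-quantile of $\chi^2_d$, and put $\mathcal R_\beta=\{p:T_n(p)\le\chi^2_{d,\beta}\}$.

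(a) The asymptotic coverage of $\mathcal R_\beta$ is at least $1-\beta$, uniformly over the families of Theorem \ref{th:pivot}(b). It equals $1-\beta$ under the additional assumptions of Theorem \ref{th:pivot}(a).

(b) If $t\ge1$ and $t^2\ge L^2\chi^2_{d,\beta}$, then $\mathcal R_\beta$ lies within $\omega(At/\sqrt n)$ of $\nu$ with probability at least $1-e^{-t^2}$.

(c) If $\bar h>0$ on $\Dir$, then $P(\mathcal R_\beta=\{\nu\})\ge1-e^{-cn}$ for some $c=c(Q)>0$ and all large $n$.
\end{corollary}

{\bf Proof.} Part (a) follows from Theorem \ref{th:pivot}. Taking $q=\nu$ in \eqref{eq:pivot} shows that $f_n(p)\le t\delta r_p$ on $\mathcal R_\beta$, so Theorem \ref{th:rate} gives (b). In (c), \eqref{eq:self} and uniqueness give $\omega(\varepsilon)=0$ for some $\varepsilon>0$. Apply (b) with $t=\varepsilon\sqrt n/A$, and note that $\mathcal R_\beta$ always contains $\hat\nu_n$. \qed

\medskip
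For planar shapes $d=2k-4$, so the critical value is the one used for VW antimeans in \cite{WP}. We make no claim about the order of the coverage error.

\begin{proposition}
Theorems \ref{th:clt} and \ref{th:pivot} also hold for intrinsic means, with the signs of the differences in \eqref{eq:pivot} and \eqref{eq:omega} reversed.
\end{proposition}

{\bf Proof.} Let $\nu$ be a mean. Keep $\ell_p$, $h_u$ and $e_p$, and put $f(p)=-Q\ell_p$ and $f_n(p)=-\hat Q_n\ell_p$. Minimality gives $\bar h\le0$. At a mean one has $E\{\rho(\nu,X)\cos\angle(\xi,\xi_X)\}=0$ for all $\xi$ (see Le Gouic et al. (2023) \cite{LPRS}), which gives $\bar h\ge0$. Hence $\Crit=\T$ and $Qe_p\le\Lambda r_p$. The proofs of Lemmas \ref{l:flat} and \ref{l:local} and of Theorem \ref{th:clt} now apply with signs reversed.

In Theorem \ref{th:pivot} only Steps 1 and 2 change. The points with $f_n(p)<0$ approach $\nu$, because $\sup|f_n-f|=O_P(\delta)$. It remains to show that $\sup_{r_p\le a_n}|\G_ne_p|=o_P(1)$ when $a_n\to0$. By \eqref{eq:max}, the dyadic shells of radius $a\ge n^{-2d-1}$ contribute $O(a_n^{1/4}+\delta^{1/2}\log n)$ in expectation. On a smaller shell, an $\varepsilon$-net gives $Q\sup_pe_p\le\varepsilon+C\varepsilon^{-2d}a$, which is $O(a^{1/(2d+1)})$ for $\varepsilon=a^{1/(2d+1)}$. These shells contribute $O(\delta)$ in total. \qed

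\end{document}
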